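\documentclass[leqno]{article}
\usepackage[letterpaper,textwidth=16.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\are}{ARE}
\DeclareMathOperator{\sign}{sign}
\newcommand{\ind}[1]{\operatorname{\mathsf{I}}\{#1\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\hyp}{{}_2F_1}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{A Hodges--Lehmann bound and monotonicity for the asymptotic relative efficiency between the Kendall and Pearson statistics in elliptical models}
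\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bivariate elliptical model, Pearson's $R$ and Kendall's $T$ can both be used to test a given value $\rho$ of the correlation. For every $\rho\in(-1,1)$, we find the exact infimum of the asymptotic relative efficiency $\are_{T,R}(\rho)$ over all unimodal elliptical distributions with finite fourth moments. It equals $0.5894\dotsc$ at $\rho=0$, is never less than $0.5894\sqrt{1-\rho^2}$, and is asymptotic to $0.6121\dotsc\sqrt{1-\rho^2}$ as $|\rho|\to1$. The infimum is also found for each given kurtosis $\kappa\ge5/2$. Further, $\are_{T,R}$ is strictly decreasing in $|\rho|$ for every distribution in this class except the uniform one, for which it is identically $1$. This monotonicity was established for the normal distribution by Molzon and Pinelis. It holds for all bivariate margins of $d$-dimensional elliptical distributions if and only if $d\ge4$, whereas its two analogues for Spearman's $S$ fail in the unimodal class. The proofs rest on a Fourier expansion of the asymptotic variance of $T$.
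\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
For bivariate normal samples, the cost of replacing Pearson's $R$ by Kendall's $T$ or Spearman's $S$ in a test of $H_0\colon\rho=\rho_0$ is well understood. Molzon and Pinelis \cite{MP} proved that the three Pitman asymptotic relative efficiencies $\are_{R,T}$, $\are_{R,S}$ and $\are_{T,S}$ increase in $|\rho_0|$, the first of them from $1.096\dotsc$ to $1.209\dotsc$. However, one usually turns to ranks because normality is in doubt, and then one needs to know the cost over a nonparametric class. The elliptical distributions are a natural choice, since $\E T=\frac2\pi\arcsin\rho$ for all of them \cite{LMS}, so that $R$ and $T$ test the same hypothesis.

In location problems this question is answered by the theorem of Hodges and Lehmann \cite{HL}: the $\are$ of the Wilcoxon test to the $t$ test is at least $0.864$. Hallin and Paindaveine \cite{HP} obtained such bounds for rank tests of independence, with the value $0.856$ for two scalar variables. Their results concern null distributions with independent components, and the only elliptical distributions of this kind are the uncorrelated normal ones. Efficiency bounds for elliptical shape are known for other procedures, based on ranks of Mahalanobis distances \cite{Pa}. The efficiency of $T$ has been computed for particular families, including normal and contaminated normal distributions \cite{CD,Xu} and uncorrelated $t$ distributions \cite{De}. We know of no earlier sharp bound on $\are_{T,R}$ over a nonparametric elliptical class, even for $\rho_0=0$.

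In this paper, we find the sharp bound for every $\rho_0$ over all unimodal elliptical distributions (Theorem~\ref{thm:HL}). For instance, to test $\rho=0$, Kendall's statistic asymptotically never needs $1.697$ times as many observations as Pearson's, while it may need $1.696$ times as many. We also show that the monotonicity of $\are_{R,T}$ holds throughout the unimodal class (Theorem~\ref{thm:mon}), and that the other two monotonicity statements of \cite{MP} do not (Proposition~\ref{prop:fail}).

As in \cite{MP}, efficiencies are computed by the Pitman--Noether formula \cite{No}. Suppose that, for $j=1,2$ and some neighborhood $\mathcal V$ of $\rho_0$,
\begin{equation}\label{eq:ub}
\sup_{\rho\in\mathcal V}\,\sup_{x\in\R}\Bigl|\P_\rho\Bigl(\frac{T_{j,n}-\mu_{T_j}(\rho)}{\sigma_{T_j}(\rho)/\sqrt n}\le x\Bigr)-\Phi(x)\Bigr|\longrightarrow0\quad\text{as }n\to\infty,
\end{equation}
where $\Phi$ is the standard normal distribution function (d.f.), and $\mu_{T_j}'$ and $\sigma_{T_j}$ are positive and continuous on $\mathcal V$. Then
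\begin{equation}\label{eq:are}
\are_{T_1,T_2}(\rho_0)=\frac{\sigma_{T_2}^2(\rho_0)}{\sigma_{T_1}^2(\rho_0)}\,\frac{\mu_{T_1}'(\rho_0)^2}{\mu_{T_2}'(\rho_0)^2}.
\end{equation}
Thus $\are_{R,T}$ is also the ratio of the asymptotic variances of the estimators $\sin(\pi T/2)$ and $R$ of $\rho$.

For the normal distribution and its scale mixtures, $\sigma_T^2$ can be studied through four-variate normal orthant probabilities, such as those in \cite{Ch}. That method does not reach general elliptical distributions. We use instead a Fourier series which separates the effect of $\rho$ from that of the radial distribution. Its coefficients are cubic functionals of the radial distribution, and the main step toward the bound is a truncation argument that controls them by the kurtosis. For the monotonicity, we identify a derivative of the series with the convolution of a monotone function with itself on the unit sphere of $\R^4$.

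\section{Sharp bounds and monotonicity of the ARE in elliptical models}\label{sec:results}
Identify the plane with $\mathbb C$, and let $Z$ be a random point with a density of the form $g(|z|^2)$. The function $g$ is called the generator. The observations $(X_i,Y_i)$ are independent copies of
\begin{equation*}
(X,Y):=\bigl(\Re Z,\ \rho\Re Z+\sqrt{1-\rho^2}\,\Im Z\bigr),\qquad\rho\in(-1,1).
\end{equation*}
Location and scale parameters are omitted, since the statistics below do not depend on them. Let $R$ be the sample correlation coefficient, let $S$ be the sample correlation coefficient of the ranks, and let
\begin{equation*}
T:=\binom n2^{-1}\sum_{1\le i<j\le n}\sign(X_i-X_j)\sign(Y_i-Y_j).
\end{equation*}
Each $\are$ refers to the family in which $g$ is fixed and $\rho$ varies. From now on, the null value is also denoted by $\rho$.

For $d\ge2$, let $\G_d$ be the set of generators for which $\E|Z|^4<\infty$ and $Z$ is distributed as a pair of coordinates of a spherically symmetric random vector in $\R^d$. Then $\G_2\supset\G_3\supset\G_4\supset\dotsb$. For $d\ge3$, two coordinates of a uniform point on the unit sphere of $\R^d$ have a generator proportional to $(1-w)^{(d-4)/2}\ind{w<1}$, and the members of $\G_d$ are scale mixtures of this generator. In particular, $\G_4$ consists of the nonincreasing generators with $\E|Z|^4<\infty$; that is, \emph{$\G_4$ is the unimodal class}. Normal scale mixtures with finite fourth moments belong to every $\G_d$.

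Let $\kappa:=\E X^4/(\E X^2)^2$ be the kurtosis. On $\G_4$ one has $\kappa\ge2$, with equality exactly when $Z$ is uniform on a disk. Finally, let
\begin{gather*}
A(\rho):=\frac{\pi^2/4-\arcsin^2\rho}{1-\rho^2},\\
B(p,\rho):=(1-p)\Bigl[2\bigl(A(\rho)-1\bigr)p^2(3-2p)+2-(1-p)^3\Bigr].
\end{gather*}

\begin{thm}\label{thm:HL}
For every $\rho\in(-1,1)$, the following statements hold.
\begin{enumerate}
\item[(B1)] $\displaystyle\sup_{g\in\G_4}\are_{R,T}(\rho)=B_*(\rho):=\max_{0\le p\le1}B(p,\rho)$.
\item[(B2)] For each $\kappa\ge\frac52$, the supremum of $\are_{R,T}(\rho)$ over all $g\in\G_4$ with kurtosis $\kappa$ equals $B(1-\frac2\kappa,\rho)$.
\end{enumerate}
\end{thm}

So the worst-case efficiency of $T$ relative to $R$ is $1/B_*(\rho)$. Its values at $|\rho|=0$, $0.5$ and $0.9$ are $0.589\dotsc$, $0.523\dotsc$ and $0.273\dotsc$.

\begin{cor}\label{cor:sqrt}
For all $g\in\G_4$ and $\rho\in(-1,1)$,
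\begin{equation*}
\are_{T,R}(\rho)\ge e_0\sqrt{1-\rho^2},\qquad e_0:=1/B_*(0)=0.5894\dotsc,
\end{equation*}
and $e_0$ is the best possible constant. As $|\rho|\to1$, one has $1/B_*(\rho)\sim e_1\sqrt{1-\rho^2}$, where
\begin{equation*}
e_1:=\frac1{2\pi p_1^2(1-p_1)(3-2p_1)}=0.6121\dotsc,\qquad p_1:=\frac{15-\sqrt{33}}{16}.
\end{equation*}
\end{cor}

\begin{remark}
The suprema are approached by distributions that spread the mass $1-p$ uniformly over an ellipse and put the mass $p$ on many much smaller concentric ellipses of widely different sizes. In (B1) with $\rho=0$, the worst proportion is $p=0.433\dotsc$. Thus the least favorable case for $T$ is a sharp central peak combined with bounded support.
\end{remark}

\begin{thm}\label{thm:mon}
Let $g\in\G_4$.
\begin{enumerate}
\item[(M1)] If $Z$ is uniform on a disk, then $\are_{R,T}\equiv1$. Otherwise, $\are_{R,T}(\rho)$ is strictly increasing in $|\rho|\in[0,1)$.
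\item[(M2)] If $g\in\G_{2m+2}$ for an integer $m\ge1$, then $\are_{R,T}(\rho)$, as a function of $\rho^2\in[0,1)$, has nonnegative divided differences of the orders $1,\dotsc,m$.
\end{enumerate}
\end{thm}

\begin{remark}
The monotonicity is proved for the function $\sigma_T^2(\rho)/(1-\rho^2)$, with no use of moments. Hence $R$ may be replaced, up to a constant factor in the $\are$, by any estimator of $\rho$ whose asymptotic variance is proportional to $(1-\rho^2)^2$. This includes the correlations derived from the usual affine equivariant scatter estimators; see \cite[Section~4.3]{DVF}.
\end{remark}

The next statement shows that $4$ is the exact threshold dimension, and that $S$ behaves differently from $T$.

\begin{prop}\label{prop:fail}\
\begin{enumerate}
\item[(N1)] There exist $g\in\G_3$ and $\rho\in(0,1)$ such that $\are_{R,T}(\rho)<\are_{R,T}(0)$.
\item[(N2)] There exist $g\in\G_4$ and $0<\rho_1<\rho_2<1$ such that
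\begin{equation*}
\are_{R,S}(\rho_1)>\are_{R,S}(\rho_2)\quad\text{and}\quad\are_{T,S}(\rho_1)>\are_{T,S}(\rho_2).
\end{equation*}
\end{enumerate}
\end{prop}

\begin{remark}\label{re:crude}
Without unimodality one still has $\are_{R,T}(\rho)\le4A(\rho)/\kappa\le\frac83A(\rho)$. So the worst-case efficiency over $\G_2$ is also of the order $\sqrt{1-\rho^2}$, and $\are_{T,R}(\rho)\to\infty$ as $\kappa\to\infty$. We do not determine the exact bound over $\G_d$ for $d\ne4$.
\end{remark}

\section{Proofs}\label{sec:proofs}
We begin with a series for $\are_{R,T}$ that is valid for every generator. The bounds, the monotonicity and the counterexamples are then derived from it in turn. Write $\rho=\cos\al$ with $\al\in(0,\pi)$, so that $Y=\Re(e^{-i\al}Z)$. The random variable (r.v.) $W:=|Z|^2$ has density $\pi g$, and its d.f.\ is denoted by $G$. Throughout, $D$ is uniform on the unit disk and $\eta$ is uniform on $(0,1)$.

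\subsection{Expressions for the asymptotic means and variances}\label{sec:var}
For $k\ge1$, let
\begin{gather}
P_k(x):=\hyp(-k,k;1;x)=\frac1{(k-1)!}\,\frac{d^{k-1}}{dx^{k-1}}\bigl[x^{k-1}(1-x)^k\bigr],\label{eq:P}\\
c_k(w):=\E P_k(W/w)\ind{W<w}=\pi w\int_0^1g(wx)P_k(x)\,dx,\qquad v_k:=\E c_k(W)^2.\label{eq:c}
\end{gather}
The second equality in \eqref{eq:P} follows by expanding $(1-x)^k$.

\begin{lem}\label{lem:series}
One has $|P_k|\le1$ on $[0,1]$. The mean and the asymptotic variance of $T$ are
\begin{equation*}
\mu_T(\rho)=\frac2\pi\arcsin\rho,\qquad\sigma_T^2(\rho)=\frac{32}{\pi^2}\sum_{k\ge1}v_k\frac{\sin^2k\al}{k^2}.
\end{equation*}
\end{lem}

\begin{proof}
The statistic $T$ is a $U$-statistic with kernel $h(\arg(Z_i-Z_j))$, where $h(\theta):=\sign(\cos\theta\cos(\theta-\al))$. The function $h$ has period $\pi$. Modulo $\pi$, it equals $-1$ on the interval of length $\al$ centered at $\theta_0:=(\pi+\al)/2$, and $1$ outside it. So its Fourier series is
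\begin{equation}\label{eq:h}
1-\frac{2\al}\pi-\frac4\pi\sum_{k\ge1}\frac{\sin k\al}k\cos2k(\theta-\theta_0).
\end{equation}
Let $\Theta_w:=\arg(\sqrt w-Z)$, which is symmetrically distributed. By rotation invariance, the projection of the kernel at the point $\sqrt w\,e^{i\theta}$ is $\E h(\theta+\Theta_w)$. Its Fourier series in $\theta$ is \eqref{eq:h} with the $k$th term multiplied by $\E e^{2ik\Theta_w}$.

To find this factor, condition on $|Z|=t\sqrt w$ and write $Z=t\sqrt w\,\zeta$, with $\zeta$ uniform on the unit circle. Then
\begin{equation*}
e^{2ik\Theta_w}=\Bigl(\frac{1-t\zeta}{1-t/\zeta}\Bigr)^k.
\end{equation*}
If $t>1$, this function of $\zeta$ is analytic on the closed unit disk and vanishes at $0$, so its mean is $0$. If $t<1$, the binomial expansions of $(1-t\zeta)^k$ and $(1-t/\zeta)^{-k}$ show that its mean is $P_k(t^2)$. Hence $|P_k|\le1$ on $[0,1]$ and $\E e^{2ik\Theta_w}=c_k(w)$.

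Now $\arg Z$ is uniform and independent of $W$, and $\sigma_T^2$ is $4$ times the variance of the projection \cite{Ho}. The lemma follows by Parseval's identity.
\end{proof}

The function $\sigma_T$ is continuous, and it is positive because $c_1(W)>0$ almost surely. For a $U$-statistic of fixed degree with a kernel bounded by $1$ and asymptotic variance $\sigma^2>0$, the inner supremum in \eqref{eq:ub} is at most a constant times $\sigma^{-3}n^{-1/2}$; see \cite{CS} and \cite[Section~3.1]{MP}. So $T$ satisfies \eqref{eq:ub}.

Next, $R$ is a smooth function of $\rho$ and of the sample covariance matrix of the $Z_i$, whose distribution does not involve $\rho$. The central limit theorem and the delta method therefore give \eqref{eq:ub} for $R$, with the well-known expressions $\mu_R(\rho)=\rho$ and $\sigma_R^2(\rho)=\frac\kappa3(1-\rho^2)^2$ \cite{MW}. By \eqref{eq:are},
\begin{equation}\label{eq:J}
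\are_{R,T}(\rho)=\frac{24}\kappa\,J,\qquad J:=\sum_{k\ge1}v_k\chi_k^2,\qquad\chi_k:=\frac{\sin k\al}{k\sin\al}.
\end{equation}
This is even in $\rho$, so we assume from now on that $\al\in(0,\pi/2]$. Note that $\chi_1=1$, that $\chi_k^2<1$ for $k\ge2$, and that Parseval's identity for $h$ itself gives
\begin{equation}\label{eq:A}
\sum_{k\ge1}\chi_k^2=\frac{\al(\pi-\al)}{2\sin^2\al}=\frac{A(\rho)}2.
\end{equation}
Since $|c_k|\le G$, one has $v_k\le\frac13$. Together with $\kappa=\frac32\E W^2/(\E W)^2\ge\frac32$, this proves Remark~\ref{re:crude}. It also shows that $J$ converges whenever each $v_k$ does.

Now let $g\in\G_4$. Then $Z$ is distributed as $\sqrt\xi\,D$, and $W$ as $\xi\eta$, where $\xi$ is a positive r.v.\ independent of $D$ and $\eta$, with $\E\xi^2<\infty$. Put
\begin{equation}\label{eq:pq}
q:=\frac{(\E\xi)^2}{\E\xi^2}=\frac2\kappa,\qquad p:=1-q,\qquad a(w):=\E\Bigl(1-\frac\xi w\Bigr)_+,\qquad\bar v:=\E a(W)^2.
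\end{equation}
The numbers $p$, $q$, $v_k$ and $\bar v$ do not change when $\xi$ is multiplied by a positive constant.

\begin{lem}\label{lem:disk}
For $g\in\G_4$, one has $c_k(w)=\E\delta_k(\xi/w)$, where $\delta_k(b):=\frac1b\int_0^{b\wedge1}P_k(x)\,dx$. Moreover,
\begin{equation*}
\delta_1(b)=\begin{cases}1-b/2,&b\le1,\\1/(2b),&b\ge1,\end{cases}\qquad
\delta_2(b)=(1-b)_+^2,\qquad|\delta_k(b)|\le(1-b)_+\quad(k\ge2).
\end{equation*}
Consequently, $v_k\le\bar v$ for all $k\ge2$.
\end{lem}

\begin{proof}
The expression for $c_k$ follows from \eqref{eq:c} by conditioning on $\xi$, and that for $\delta_1$ follows from $P_1(x)=1-x$. Let $k\ge2$ and $b\le1$. Then $\delta_k(b)=\hyp(-k,k;2;b)$, and Pfaff's transformation gives
\begin{equation*}
\delta_k(b)=\sum_{j=0}^{k-2}\binom kj\binom{k-2}j\frac{(-b)^j(1-b)^{k-j}}{j+1}.
\end{equation*}
This gives $\delta_2$. It also shows that $\delta_k(1)=0$, so that $\delta_k=0$ on $[1,\infty)$.

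For the inequality we use a Laplace-type integral of the kind familiar for Jacobi polynomials (cf.\ \cite{Ko}). Let $\zeta_1:=\sqrt{1-b}+i\sqrt b\,D$ and $\zeta_2:=\sqrt{1-b}+i\sqrt b\,\bar D$. As $\E D^j\bar D^l=\ind{j=l}/(j+1)$, the sum above equals $(1-b)\E\zeta_1^k\zeta_2^{k-2}$. Further,
\begin{equation*}
|\zeta_1\zeta_2|\le\tfrac12\bigl(|\zeta_1|^2+|\zeta_2|^2\bigr)=1-b+b|D|^2\le1.
\end{equation*}
Hence $|\E\zeta_1^k\zeta_2^{k-2}|\le\E|\zeta_1|^2=1-b/2\le1$.
\end{proof}

\subsection{Proofs of the bounds}\label{sec:bounds}
In this subsection $g\in\G_4$. By Lemma~\ref{lem:disk}, it remains to estimate $v_1$ and $\bar v$.

\begin{lem}\label{lem:v1}
One has $v_1\le\frac16+\frac12\bar v-\frac1{12}q^3$.
\end{lem}

\begin{proof}
Let $\ell_0(w):=\frac12\min(w,1/w)$ and $\ell(w):=\E\ell_0(w/\xi)$. Since $G(w)=\E\min(1,w/\xi)$, the formula for $\delta_1$ yields
\begin{equation*}
wc_1'(w)=\ell(w),\qquad c_1=G-\ell,\qquad a=G-2\ell.
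\end{equation*}
So $2c_1^2-a^2=G^2-2\ell^2$. Integrate this with respect to $dG=dc_1+d\ell$. Since $\ell(0+)=\ell(\infty)=0$, the result is
\begin{equation*}
2v_1-\bar v=\frac13-2K,\qquad K:=\int_0^\infty\ell(w)^3\,\frac{dw}w.
\end{equation*}
We need $K\ge q^3/12$. Rescale $\xi$ so that $\E\xi=\E\xi^2=q$. For $0<s\le1$, integration over $(0,s)$, $(s,1)$ and $(1,\infty)$ gives
\begin{equation*}
\int_0^\infty\ell_0(w/s)\,\ell_0(w)^2\,\frac{dw}w=\frac18\Bigl(\frac{s^2}3+s(1-s)+\frac s3\Bigr)=\frac{1-(1-s)^2}{12}.
\end{equation*}
The integral is unchanged when $s$ is replaced by $1/s$, and $(1-1/s)^2\le(1-s)^2$ for $s\ge1$. Hence it is at least $(2s-s^2)/12$ for all $s>0$. Put $s=\xi$, take expectations, and apply H\"older's inequality:
\begin{equation*}
\frac q{12}\le\int_0^\infty\ell\,\ell_0^2\,\frac{dw}w\le K^{1/3}\Bigl(\frac1{12}\Bigr)^{2/3}.\qedhere
\end{equation*}
\end{proof}

For $t\in[0,1]$, let
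\begin{equation*}
\vp(t):=\E(\eta\wedge t)^2=t^2-\tfrac23t^3,\qquad
\bar\vp(t):=\begin{cases}\frac{13}{75}\,t,&t\le\frac15,\\ \vp(t),&t\ge\frac15.\end{cases}
\end{equation*}
Both functions are continuous and increasing, and $\bar\vp\ge\vp$.

\begin{lem}\label{lem:trunc}
One has $\bar v\le\bar\vp(p)$.
\end{lem}

\begin{proof}
Let $\psi(s):=\frac1s\int_0^sa(w)^2\,dw$, so that $\bar v=\E\psi(\xi)$. The function $a$ is continuous and nondecreasing. Hence $\psi$ is continuously differentiable and nondecreasing, and $\psi(s)\le a(s)^2\le\P(\xi<s)^2$.

We follow both sides of the claimed inequality as $\xi$ is truncated at a growing level $L>0$. Define
\begin{equation*}
f(L):=\E\psi(\xi\wedge L),\qquad M_j:=\E(\xi\wedge L)^j,\qquad q_L:=\frac{M_1^2}{M_2},\qquad p_L:=1-q_L.
\end{equation*}
If $\xi$ is realized as its quantile function evaluated at $\eta$, the bound on $\psi$ gives $\psi(\xi)\le\eta^2$. Therefore
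\begin{equation}\label{eq:f}
f(L)\le\E\min\bigl(\eta^2,\psi(L)\bigr)=\vp\bigl(\sqrt{\psi(L)}\bigr).
\end{equation}

Put $\lambda:=\P(\xi>L)/L$ and $z:=M_2/(LM_1)\in(0,1]$. Then $a(L)=1-M_1/L=1-q_Lz$. The functions $f$, $M_1$, $M_2$ and $p_L$ are locally Lipschitz in $L>0$. Almost everywhere, $M_1'=\lambda L$ and $M_2'=2\lambda L^2$, and
\begin{equation}\label{eq:der}
f'(L)=\lambda\bigl[(1-q_Lz)^2-\psi(L)\bigr],\qquad\frac{dp_L}{dL}=2\lambda\,\frac{1-z}{z^2}\ge0.
\end{equation}

Suppose that $f(L)>\bar\vp(p_L)$. Then $\psi(L)>p_L^2$ by \eqref{eq:f}, and so \eqref{eq:der} yields
\begin{equation*}
f'(L)\le\lambda\,q_L(1-z)(1+p_L-q_Lz)=\theta\,\frac{dp_L}{dL},\qquad\theta:=\tfrac12q_Lz^2(1+p_L-q_Lz).
\end{equation*}
If $p_L\ge\frac15$, then $\theta$ increases in $z\in(0,1]$, so that $\theta\le p_Lq_L\le2p_Lq_L=\vp'(p_L)$. If $p_L\le\frac15$, maximization over all $z>0$ gives
\begin{equation*}
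\theta\le\frac{2(1+p_L)^3}{27q_L}\le\frac4{25}<\frac{13}{75}.
\end{equation*}
Thus the locally Lipschitz function $f(L)-\bar\vp(p_L)$ has a nonpositive derivative almost everywhere on the set where it is positive. Its positive part is therefore nonincreasing. That positive part is at most $f(L)\le\P(\xi<L)^2$, which tends to $0$ as $L\downarrow0$. So $f(L)\le\bar\vp(p_L)$ for all $L$. It remains to let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:HL}]
Write $A=A(\rho)$, and note that $A\ge2$ by \eqref{eq:A}. By \eqref{eq:J}--\eqref{eq:pq} and Lemmas~\ref{lem:disk}--\ref{lem:trunc},
\begin{equation}\label{eq:upper}
\are_{R,T}(\rho)=12qJ\le12q\Bigl[v_1+\Bigl(\frac A2-1\Bigr)\bar v\Bigr]\le6(A-1)\,q\,\bar\vp(p)+2q-q^4.
\end{equation}
If $p\ge\frac15$, that is, if $\kappa\ge\frac52$, the last expression equals $B(p,\rho)$. On $[0,\frac15]$, both $pq$ and $2q-q^4$ increase in $p$, the latter because $q^3>\frac12$. So for $p\le\frac15$ the last expression in \eqref{eq:upper} is at most $B(\frac15,\rho)$. This proves the upper bounds in (B1) and (B2).

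For their sharpness, it is enough to approach $B(p,\rho)$, for any given $p\in(0,1)$, by generators with kurtosis $2/q$, where $q=1-p$. Fix an integer $N\ge1$. Let $\xi$ equal $1$ with probability $1-p'$, and each of $\ep,\ep^2,\dotsc,\ep^N$ with probability $p'/N$. As $\ep\downarrow0$, the ratio $(\E\xi)^2/\E\xi^2$ tends to $1-p'$, uniformly for $p'$ near $p$. By continuity, one can choose $p'=p'(\ep)\to p$ so that this ratio is exactly $q$.

Recall that $\delta_k(0+)=1$, $\delta_k(\infty)=0$, and $\delta_k(1/\eta)=\frac\eta2\ind{k=1}$. By Lemma~\ref{lem:disk} and dominated convergence, as $\ep\downarrow0$,
\begin{equation*}
v_k\longrightarrow\frac pN\sum_{j=0}^{N-1}\E\Bigl(\frac{jp}N+\frac{p\eta}{2N}\ind{k=1}\Bigr)^2+q\E\Bigl(p+\frac{q\eta}2\ind{k=1}\Bigr)^2.
\end{equation*}
As $N\to\infty$, this tends to $\vp(p)+\bigl(\frac12pq^2+\frac1{12}q^3\bigr)\ind{k=1}$. So the iterated limit of $12qJ$ is
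\begin{equation*}
q\bigl[6A\vp(p)+6pq^2+q^3\bigr].
\end{equation*}
This equals $B(p,\rho)$, because $6pq^2+q^3=2-q^3-6\vp(p)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sqrt}]
Let $s:=\sin\al=\sqrt{1-\rho^2}$. The function $p^2(1-p)(3-2p)$ attains its maximum over $[0,1]$ at $p_1$. Since $sA(\rho)=\al(\pi-\al)/\sin\al\to\pi$ as $\al\downarrow0$, it follows that $sB_*(\rho)\to1/e_1$.

Next, let $c:=\pi-\pi^2/4\in(0,1)$ and $f(\al):=\pi\sin\al-c\sin^2\al-\al(\pi-\al)$. Both $f$ and $f'$ vanish at $0$ and at $\pi/2$, while $f'''(\al)=(8c\sin\al-\pi)\cos\al$ has only one zero in $(0,\pi/2)$. By Rolle's theorem, $f$ has no zero in $(0,\pi/2)$. As $f''(0)=2-2c>0$, we get $f\ge0$ there, which means that $sA(\rho)\le(1-s)\pi+sA(0)$. Hence
\begin{equation*}
sB(p,\rho)\le(1-s)\,2\pi p^2(1-p)(3-2p)+sB(p,0)\le\frac{1-s}{e_1}+\frac s{e_0}.
\end{equation*}
Here $1/e_1=1.6334\dotsc$, and the maximum of the quartic $B(\cdot,0)$ over $[0,1]$ is $1/e_0=1.6964\dotsc$. So $sB_*(\rho)\le1/e_0$, with equality at $\rho=0$. Now apply (B1).
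\end{proof}

\subsection{Proofs of monotonicity}\label{sec:mon}
Let $\omega$ be uniform on the unit sphere of $\R^N$, where $N\ge2$. For a continuous function $f$ on $[-1,1]$ and $t\in[-1,1]$, define
\begin{equation*}
C_Nf(t):=\E f(\omega\cdot\mathbf u)f(\omega\cdot\mathbf v),
\end{equation*}
where $\mathbf u$ and $\mathbf v$ are unit vectors with $\mathbf u\cdot\mathbf v=t$. The next lemma is a case of the dimension hopping formula of Beatson and zu Castell \cite[Theorem~4.1]{BC}. We include a short derivation from Plackett's identity \cite{Pl}.

\begin{lem}\label{lem:hop}
If $f\in C^1[-1,1]$, then $(C_Nf)'=\frac1NC_{N+2}(f')$.
\end{lem}

\begin{proof}
For jointly normal standard r.v.'s $\nu_1,\nu_2$ with correlation $t$, and for $i,j\ge1$, one has $\frac d{dt}\E\nu_1^i\nu_2^j=ij\E\nu_1^{i-1}\nu_2^{j-1}$. Write a standard normal vector in $\R^N$ as $r_N\omega$, with its length $r_N$ independent of $\omega$. Use this representation on the left-hand side, and the one in $\R^{N+2}$ on the right-hand side. Since $\E r_N^{i+j}=N\E r_{N+2}^{i+j-2}$, the lemma follows for polynomials $f$. The general case follows by approximation in $C^1[-1,1]$.
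\end{proof}

Put $x:=\sin^2\al=1-\rho^2$ and
\begin{equation*}
I_w(x):=\sum_{k\ge1}c_k(w)^2\,\frac{\sin^2k\al}{k^2},\qquad\text{so that}\quad J=\frac{\E I_W(x)}x.
\end{equation*}

\begin{lem}\label{lem:conv}
Let $g$ be any continuous function on $[0,\infty)$, let $c_k$ be defined by the integral in \eqref{eq:c}, and let
\begin{equation}\label{eq:gamma}
\gamma_w(t):=\frac{\pi w}4\int_0^1g\Bigl(wu\,\frac{1-t}2\Bigr)\frac{du}{\sqrt{1-u}}.
\end{equation}
Then $I_w(x)=\int_0^xC_4\gamma_w(1-2y)\,dy$.
\end{lem}

\begin{proof}
Let $U_{k-1}(\cos\theta):=\sin k\theta/\sin\theta$ be the Chebyshev polynomials of the second kind. We need the Dirichlet--Mehler type formula
\begin{equation}\label{eq:DM}
P_k(s)=\frac2\pi\int_s^1U_{k-1}(1-2y)\sqrt{\frac{1-y}{y-s}}\,dy,\qquad0\le s<1.
\end{equation}
To verify it, use the expansions
\begin{align*}
P_k(s)&=(-1)^{k-1}k\,(1-s)\,\hyp(1-k,k+1;2;1-s),\\
U_{k-1}(1-2y)&=(-1)^{k-1}k\,\hyp(1-k,k+1;\tfrac32;1-y).
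\end{align*}
The first follows from \eqref{eq:P}, and the second is standard. Substitute $1-y=(1-s)u$ and integrate term by term, using $\frac2\pi\int_0^1u^j\sqrt{u/(1-u)}\,du=(\frac32)_j/(2)_j$, where $(\cdot)_j$ is the rising factorial. This gives \eqref{eq:DM}.

Insert \eqref{eq:DM} into \eqref{eq:c}, change the order of integration, and put $t=1-2y$. The result is
\begin{equation*}
c_k(w)=\frac2\pi\int_{-1}^1\gamma_w(t)\,U_{k-1}(t)\sqrt{1-t^2}\,dt.
\end{equation*}
For $N=4$, the r.v.\ $\omega\cdot\mathbf u$ has density $\frac2\pi\sqrt{1-t^2}$, and the $U_{k-1}$ form an orthonormal basis for this weight. So $\gamma_w=\sum_kc_k(w)U_{k-1}$ in the corresponding $L^2$ space. The Funk--Hecke formula on the sphere of $\R^4$ reads
\begin{equation*}
\E U_{j-1}(\omega\cdot\mathbf u)\,U_{k-1}(\omega\cdot\mathbf v)=\ind{j=k}\,U_{k-1}(\mathbf u\cdot\mathbf v)/k.
\end{equation*}
Hence $C_4\gamma_w=\sum_kc_k(w)^2U_{k-1}/k$, and the series converges uniformly since $|U_{k-1}|\le k$. Finally, $\int_0^xU_{k-1}(1-2y)\,dy=\int_0^\al\sin2k\theta\,d\theta=\sin^2(k\al)/k$.
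\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mon}]
Let $g\in\G_{2m+2}$. Then $g$ is a scale mixture of $(1-w)^{m-1}\ind{w<1}$, so that $(-1)^jg^{(j)}\ge0$ on $(0,\infty)$ in the sense of distributions for $j=0,\dotsc,m$.

Suppose first that $g$ is smooth on $[0,\infty)$ and has these signs. By \eqref{eq:gamma}, $\gamma_w^{(j)}\ge0$ for $j=0,\dotsc,m$. Repeated use of Lemma~\ref{lem:hop} then gives $(C_4\gamma_w)^{(j)}\ge0$ for the same $j$. By Lemma~\ref{lem:conv}, $I_w$ is concave on $[0,1]$, and
\begin{equation*}
\frac{I_w(x)}x=\int_0^1C_4\gamma_w\bigl(1-2u+2u\rho^2\bigr)\,du
\end{equation*}
has nonnegative derivatives in $\rho^2$ of the orders $1,\dotsc,m$.

In general, replace $g$ by $g_\ep(w):=\int g(w+\ep s)\phi(s)\,ds$, where $\phi$ is a smooth probability density supported in $[1,2]$. This function is smooth on $[0,\infty)$, its derivatives have the same signs, and $g_\ep\to g$ in $L^1$ as $\ep\downarrow0$. Since $|P_k|\le1$, the corresponding $c_k(w)$ converge uniformly in $k$, and so $I_w(x)$ converges. Concavity and the signs of divided differences are preserved under this limit and under the expectation over $W$. This proves (M2).

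The case $m=1$ also shows that $I:=\E I_W$ is concave on $[0,1]$ for every $g\in\G_4$. As $I(0)=0$, the ratio $J=I(x)/x$ is nonincreasing in $x$. Suppose that it takes the same value at two points $0<x_1<x_2$. Then $I$ is linear on $[0,x_2]$, so that $J$ is constant on $(0,x_2]$. Each $\chi_k$ tends to $1$ as $x\downarrow0$, and Fatou's lemma gives
\begin{equation*}
\sum_kv_k\le\sum_kv_k\chi_k^2\Big|_{x=x_2}<\infty.
\end{equation*}
Hence $v_2=0$. By Lemma~\ref{lem:disk}, $c_2(w)=\E(1-\xi/w)_+^2$, and so $W\le\operatorname{ess\,inf}\xi$ almost surely. But $\operatorname{ess\,sup}W=\operatorname{ess\,sup}\xi$. Thus $\xi$ is constant; that is, $Z$ is uniform on a disk.

In that case $\kappa=2$, $v_1=\E(\eta/2)^2=\frac1{12}$, and $v_k=0$ for $k\ge2$. So $\are_{R,T}\equiv1$ by \eqref{eq:J}, and (M1) is proved.
\end{proof}

\subsection{Counterexamples}\label{sec:counter}

\begin{proof}[Proof of Proposition~\ref{prop:fail}, (N1)]
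Let $Z$, $W$, $c_k$ and $v_k$ correspond to the uniform distribution on the sphere of $\R^3$. Its generator is $(1-w)^{-1/2}\ind{w<1}/(2\pi)$, and $\sqrt{1-W}$ is uniform on $(0,1)$. For $w<1$, integration by parts in \eqref{eq:c}, based on \eqref{eq:P}, gives
\begin{equation*}
(-1)^{k-1}c_k(w)=\frac{w^k}2\,\frac{(\frac12)_{k-1}}{(k-1)!}\int_0^1\frac{y^{k-1}(1-y)^k}{(1-wy)^{k-1/2}}\,dy\ \in\ \Bigl[0,\frac{w^k}{4k^2-1}\Bigr].
\end{equation*}
The upper bound follows from $1-wy\ge1-y$. Summing the binomial series under the integral, we find
\begin{equation*}
\sum_{k\ge1}|c_k(w)|=\frac w2\int_0^1\frac{(1-y)\,dy}{\sqrt{1-2wy+wy^2}}=\frac{1-\sqrt{1-w}}2.
\end{equation*}
Also, $c_1(1-z^2)=\frac{(1-z)(1+2z)}{3(1+z)}$ for $z\in(0,1)$, so that $\E c_1(W)=\frac23(1-\ln2)$. Since $\E W^4=\frac{128}{315}$, it follows that
\begin{equation}\label{eq:num}
\frac89\sum_{k\ge2}\E|c_k(W)|=\frac89\Bigl(\frac23\ln2-\frac5{12}\Bigr)>0.04,\qquad
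\sum_{k\text{ even}}v_k\le\frac{128}{315}\sum_{k\text{ even}}\frac1{(4k^2-1)^2}<0.002,
\end{equation}
where the even $k$ run over $2,4,\dotsc$.

Now multiply $Z$ by an independent factor equal to $\ep$ with probability $p:=\frac1{18}$ and to $1$ with probability $q:=\frac{17}{18}$. The new generator is in $\G_3$, and its coefficients are $p\,c_k(w/\ep^2)+q\,c_k(w)$. Since $c_k(0+)=0$ and $c_k(\infty)=1$, its function $J$ converges pointwise, as $\ep\downarrow0$, to
\begin{equation*}
J_0:=qp^2\,\frac{A(\rho)}2+\sum_{k\ge1}\bigl[2pq^2\E c_k(W)+(p^3+q^3)v_k\bigr]\chi_k^2.
\end{equation*}

We differentiate $J_0$ with respect to $\rho^2$ at $0$. The coefficients of the series are absolutely summable. The derivative of $x\chi_k^2$ in $x$ is $U_{k-1}(1-2x)/k\in[-1,1]$, so the derivatives of the $\chi_k^2$ are uniformly bounded for $\rho^2\le\frac12$. Hence the series may be differentiated term by term.

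At $0$, the derivative of $\chi_k^2$ is $1$ for even $k$ and $-(1-k^{-2})$ for odd $k$. For $k\ge2$, it is thus at least $\frac89$ in absolute value, and its sign is opposite to that of $c_k(W)$. The derivative of $A/2$ is $\frac{\pi^2}8-\frac12<0.74$. By \eqref{eq:num},
\begin{equation*}
18^3\,\frac{dJ_0}{d(\rho^2)}\Big|_{\rho=0}<17\cdot0.74-2\cdot17^2\cdot0.04+(1+17^3)\cdot0.002=-0.712.
\end{equation*}
So $J_0$ is smaller at some $\rho\in(0,1)$ than at $0$, and the same is true of $J$ for small $\ep$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}, (N2)]
Let $Z$ equal $D$ or $\ep D$, each with probability $\frac12$. Then $g\in\G_4$, and $\kappa\to4$ as $\ep\downarrow0$. Let $H$ be the d.f.\ of $\Re D$, with density $f(y)=\frac2\pi\sqrt{(1-y^2)_+}$. Both $X$ and $Y$ have the d.f.\ $H_\ep(y):=\frac12H(y)+\frac12H(y/\ep)$. Put
\begin{equation*}
\Delta:=H_\ep(Y)-H_\ep(X),\qquad Q:=\frac{\partial Y}{\partial\al}=\Im(e^{-i\al}Z).
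\end{equation*}
By Hoeffding's formulas \cite{Ho}, $\mu_S=12\E H_\ep(X)H_\ep(Y)-3=1-6\E\Delta^2$, and $\sigma_S^2$ is the variance, at $(y_1,y_2)=(X,Y)$, of the function
\begin{multline*}
12\bigl[H_\ep(y_1)H_\ep(y_2)+\E H_\ep(Y)\ind{X\ge y_1}+\E H_\ep(X)\ind{Y\ge y_2}\bigr]\\
=12-6\bigl(H_\ep(y_2)-H_\ep(y_1)\bigr)^2+12\E\Delta\bigl(\ind{X\ge y_1}-\ind{Y\ge y_2}\bigr).
\end{multline*}
Hence
\begin{equation}\label{eq:S}
\sigma_S=6\sqrt{\E\Delta^4}+O(\E|\Delta|),\qquad\frac{d\mu_S}{d\al}=-12\E\Delta H_\ep'(Y)Q.
\end{equation}
By rotation invariance, $\E|\Delta|\le\al\E H_\ep'(Y)|Q|=O(\al)$, uniformly in $\ep\le1$.

Fix $s>0$, put $\al=s\ep$, and let $\ep\downarrow0$. We use the identity $X=Y\cos\al-Q\sin\al$. If $Z=\ep D$, or if $Z=D$ and $|Y|>(s+2)\ep$, then $\Delta=O(\ep)$ and $H_\ep'(Y)Q=O(1)$. These cases contribute $O(\ep^4)$ to $\E\Delta^4$ and $O(\ep)$ to $d\mu_S/d\al$. In the remaining case, write $Y=\ep y$ and $Q=t$. Then, uniformly,
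\begin{equation*}
\Delta\to\tfrac12\,st\,f_{st}(y),\qquad\ep H_\ep'(Y)\to\tfrac12f(y),\qquad\text{where}\quad f_u(y):=\frac1u\int_0^uf(y-r)\,dr.
\end{equation*}
The pair $(Y,Q)$ is uniform on the unit disk when $Z=D$. So, with unspecified integrals taken over $\R$,
\begin{equation*}
\frac{\E\Delta^4}\ep\to\frac{s^4}{32\pi}\int_{-1}^1t^4\Bigl(\int f_{st}^4\Bigr)dt,\qquad
\E\Delta H_\ep'(Y)Q\to\frac s{8\pi}\int_{-1}^1t^2\Bigl(\int ff_{st}\Bigr)dt.
\end{equation*}
In particular, for small $\ep$ the continuous functions $\sigma_S$ and $\mu_S'$ are positive near $\rho=\cos s\ep$. Condition \eqref{eq:ub} for $S$ then follows from its representation as a $U$-statistic with a bounded kernel, as in \cite[Section~3.1]{MP}; that step does not use normality. By \eqref{eq:are}, $\are_{R,S}=3\sigma_S^2\big/\bigl[\kappa\sin^2\al\,(d\mu_S/d\al)^2\bigr]$. So, by \eqref{eq:S}, $\ep\are_{R,S}(\cos s\ep)$ tends to a positive absolute constant times
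\begin{equation*}
\Lambda(s):=\int_{-1}^1t^4\Bigl(\int f_{st}^4\Bigr)dt\bigg/\Bigl[\int_{-1}^1t^2\Bigl(\int ff_{st}\Bigr)dt\Bigr]^2.
\end{equation*}

We claim that $\Lambda(s)>\Lambda(0+)$ for small $s>0$. The function $r\mapsto\int f(y)^3f(y-r)\,dy$ is even. It has a bounded second derivative, because $(f^3)'$ is bounded and $f'$ is integrable. By convexity, therefore,
\begin{equation*}
\int f_u^4\ge\int f^4+4\int f^3(f_u-f)\ge\int f^4-O(u^2).
\end{equation*}
On the other hand, $\int(f')^2=\infty$, so that $\|f-f(\cdot-r)\|_2^2/r^2\to\infty$ as $r\to0$, by Fatou's lemma. It follows that
\begin{equation*}
\frac1{u^2}\Bigl(\int f^2-\int ff_u\Bigr)=\frac1{2u^3}\int_0^u\|f-f(\cdot-r)\|_2^2\,dr\longrightarrow\infty\quad\text{as }u\to0.
\end{equation*}
Thus the numerator of $\Lambda(s)$ falls below its positive limit at $0$ by at most $O(s^2)$, while the denominator falls below its positive limit by an amount of larger order. This proves the claim.

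Choose $s_1>s_2>0$ with $\Lambda(s_1)>\Lambda(s_2)$, and put $\rho_j:=\cos s_j\ep$. For small $\ep$, one has $0<\rho_1<\rho_2<1$ and $\are_{R,S}(\rho_1)>\are_{R,S}(\rho_2)$. The same inequality holds for $\are_{T,S}=\are_{R,S}/\are_{R,T}$, by (M1).
\end{proof}

\end{document}
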